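# The Price of Symmetric Committees in Proof of Stake Governance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a governance system loses when all of its delegation representatives (DReps) exert the same effort. We use the model of Birmpas, Lazos, Markakis and Penna, in which DReps vote independently on a binary question, and costly effort raises both their accuracy and their voting power. We ask by what factor the budget must grow before an equal-effort committee is as likely to be correct as the best unrestricted committee.

Assuming a common cost function and an unlimited supply of candidates, we show that the worst-case factor is exactly 2 for convex and for concave-convex costs, and exactly 3 for arbitrary increasing costs. For odd $k$, it is exactly $(k+2)/k$ on the instances where the optimum beats $k$ DReps who each exert the largest affordable effort. As a consequence, a suitably tuned threshold mechanism with twice or three times the budget, respectively, has an equilibrium that is at least as accurate as any given pure equilibrium of any reward scheme.

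## 1 Introduction

A classical question in social choice is whether to entrust a decision to a few experts or to many less informed people. It is usually studied by comparing committees of identical members, so that a committee is described by a size and a level of competence. A designer with a fixed budget has more options, such as hiring one expert together with many cheap assistants.

This issue arises in the model of Proof-of-Stake governance of Birmpas, Lazos, Markakis and Penna [3]. There, the effort of a DRep determines both her probability of voting correctly and the delegation she attracts. The mechanism they recommend, Threshold$(k)$, pays a fixed reward to every DRep who holds a $1/k$ share of the delegation. In each of its pure equilibria, all active DReps exert the same effort. Their analysis of committee sizes for convex and concave-convex costs is also carried out mostly among such symmetric solutions.

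It is then natural to ask how much this symmetry costs. For concave costs it costs nothing, since one DRep is optimal [3]. For other costs, an optimal committee may mix many effort levels, and its success probability is not even continuous in the efforts. We ask how much additional money makes all of this freedom unnecessary.

### 1.1 Contribution

We define the *price of symmetry* as the worst-case factor by which the budget must be multiplied so that equal-effort committees match the unrestricted optimum. Throughout, DReps share a cost function and any number of them can be recruited. Section 4 determines the price exactly.

| Cost functions | Price of symmetry | Reference |
|---|---|---|
| concave | 1 | [3] |
| convex | 2 | Theorems 2 and 3 |
| concave-convex | 2 | Theorems 2 and 3 |
| arbitrary increasing | 3 | Theorems 1 and 3 |

For arbitrary costs, it is enough to replicate one member of the given committee. The factor improves to $(k+2)/k$ if $k$ copies of the best member do not suffice, where $k$ is odd, and this is tight for every such $k$. With no additional budget, equal committees retain at least two thirds of the optimal advantage over a coin toss.

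The factor 2 depends on voting power being proportional to effort. If the competing committee may use the statistically optimal weights, the price for convex costs rises to 3. In Section 5 we translate the factors 2 and 3 into tight guarantees for the best equilibrium of Threshold$(k)$.

### 1.2 Related work

The closest work is [3]. It defines the unrestricted and the symmetric optimum and shows that they coincide for concave costs, and for concave-convex costs with a small budget. It does not bound the gap between them in general. Beccuti and Schneider [1] extend the model to strategic voting, with linear costs and a focus on symmetric equilibria.

The trade-off between the size and the quality of a jury is studied in [7]. Heterogeneous and homogeneous juries of the same size and mean competence are compared in [6]. In our problem both the size and the cost function are free. Measuring the loss of a simple design by the extra resources that compensate for it is in the spirit of Bulow and Klemperer [4].

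The optimal voting weights for independent voters are the log-odds [10]. The accuracy of the resulting rule is estimated in [2, 8], and [2] also considers weights proportional to $p_i-1/2$. These estimates lose constant factors, whereas we need comparisons that are exact for odd majorities.

We borrow three tools: the Hellinger affinity [9], the extremal minorant of $e^{-|z|}$ due to Graham and Vaaler [5], and a covariance identity familiar from Stein's method. We are not aware of earlier bounds on the price of symmetry beyond the cases in [3].

## 2 The delegation model

A DRep with effort $x_i\in[0,1/2]$ votes correctly with probability $1/2+x_i$, independently of the others. Her voting power is $x_i/\sum_jx_j$. The outcome is decided by weighted majority, and ties are broken by a fair coin.

**Committees.** We call $a_i=2x_i$ the *bias* of DRep $i$. A committee is a finite vector $\mathbf a$ of positive biases. Let $X_i=1$ if $i$ votes correctly and $X_i=-1$ otherwise, so that $\mathbb E X_i=a_i$. The *advantage* of the committee is
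$$\mathrm{Adv}(\mathbf a):=2P_{succ}-1=\mathbb E\,\mathrm{sign}\Big(\sum_i a_iX_i\Big).$$
A committee is *equal* if all its biases coincide. We write $M_K(s)$ for the advantage of $K$ DReps of bias $s$. One committee *matches* another if its advantage is at least as large.

**Costs.** We regard the cost as a function $c$ of the bias. It is differentiable and strictly increasing, with $c(0)=0$. It is *concave-convex* if it is concave up to some point and convex from there on. A committee costs $\sum_ic(a_i)$.

**Optimization benchmarks.** For a budget $B>0$, let $OPT(c,B)$ be the supremum of $P_{succ}$ over committees of cost at most $B$. Let $OPT^\star(c,B)$ be the supremum over equal committees of cost at most $B$. Neither benchmark limits the number of DReps, as is natural in a permissionless system. Let $a_{\max}(c,B)$ be the largest $s\le1$ with $c(s)\le B$.

**Definition 1.** The *price of symmetry* of a class of cost functions is the infimum of all $\gamma$ such that $OPT^\star(c,\gamma B)\ge OPT(c,B)$ for every $c$ in the class and every $B>0$.

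## 3 Warmup: Unequal efforts can help

Two DReps of equal bias are no more accurate than one. However, a third DRep with an arbitrarily small bias breaks their ties and strictly improves the outcome. The next lemma shows that weak DReps can also improve an odd committee, which has no ties to break.

**Lemma 1.** Let $k$ be odd and $n\ge3$. For all sufficiently small $a>0$, the committee of $k$ *leaders* of bias $a$ and $n$ *helpers* of bias $b=a/(n-1)$ has advantage strictly greater than $M_k(a)$.

*Proof.* We have $(n-2)b<a<nb<3a$. Hence the helpers change the outcome exactly when the leaders split by a margin of one vote and all helpers oppose the leaders' majority. The probability of a change to the correct outcome, divided by that of a change to the wrong one, is
$$\frac{1-a}{1+a}\Big(\frac{1+b}{1-b}\Big)^n .$$
This exceeds 1 if $n\operatorname{artanh}b>\operatorname{artanh}a$. The latter holds for small $a$, because $n\operatorname{artanh}b>\frac n{n-1}a$. ∎

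If the cost is quadratic near zero, the helpers are almost free for large $n$. An equal committee may then have to pay for two more leaders in order to catch up. We show next that, for arbitrary costs, this is the worst that can happen.

## 4 Optimal Solutions

### 4.1 General Bounds

Define the *information* of a DRep of bias $s<1$ as
$$I(s):=-\ln(1-s^2).$$
Fix a target advantage $A\in(0,1)$. For odd $K$, let $s_K$ be the bias with $M_K(s_K)=A$. In particular, $s_1=A$.

**Lemma 2.** Let $K$ be odd.

1. $M_{K+1}=M_K$, and $M_K(s)=\kappa_K\int_0^s(1-u^2)^{(K-1)/2}\,du$, where $\kappa_K=K\binom{K-1}{(K-1)/2}2^{1-K}$. Moreover, $\kappa_K\le\min\{K/2,\sqrt K\}$ for $K\ge3$.
2. The quantity $(K+1)I(s_K)$ is nonincreasing over odd $K$. In particular, $s_K$ decreases to 0.

The next lemma is a tool for comparing an arbitrary committee with an odd equal one. For $k=1$ it is Le Cam's inequality between total variation and Hellinger affinity [9].

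**Lemma 3.** Let $k$ be odd and $s\in(0,1)$. If $a_i\le s$ for all $i$ and $\sum_iI(a_i)\le kI(s)$, then $\mathrm{Adv}(\mathbf a)\le M_k(s)$. The same holds if the votes are aggregated with any other weights.

Both lemmas are proved in the appendix. They lead to a packing inequality that does not involve costs.

**Definition 2.** Given the target $A$, the *replication number* $K_i$ of member $i$ is the least odd $K$ with $s_K\le a_i$. Thus $K_i$ copies of $i$ reach the target.

**Lemma 4.** Let $k$ be odd, and let a committee have advantage $A\in(0,1)$, under any weights. If $K_i\ge k+2$ for all $i$, then
$$\sum_i\frac1{K_i}>\frac k{k+2}.$$

*Proof.* All biases are smaller than $s_k$. If $\sum_iI(a_i)<kI(s_k)$, then Lemma 3 applies to some $s<s_k$ and gives $A\le M_k(s)<A$. Hence $\sum_iI(a_i)\ge kI(s_k)$. On the other hand, $a_i<s_{K_i-2}$, so Lemma 2 gives
$$I(a_i)<\frac{(k+1)I(s_k)}{K_i-1}\le\frac{(k+2)I(s_k)}{K_i}.$$
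Summing over $i$ proves the claim. ∎

### 4.2 Arbitrary costs: Three budgets are enough

**Theorem 1.** For every cost function $c$ and budget $B$,
$$OPT^\star(c,3B)\ge OPT(c,B).$$
Moreover, if $k$ is odd and $2\,OPT(c,B)-1>M_k(a_{\max}(c,B))$, then
$$OPT^\star\Big(c,\frac{k+2}kB\Big)\ge OPT(c,B).$$

*Proof.* Take a committee of cost at most $B$ and advantage $A$. If one member matches it alone, then so do two copies of her, at cost at most $2B$.

Otherwise all biases are below $A$. The members are then all wrong with positive probability, so $A<1$, and every $K_i$ is at least 3. Suppose that $K_i\ge k+2$ for all $i$, which holds in particular for $k=1$. If $K_ic(a_i)\ge\frac{k+2}kB$ for all $i$, then Lemma 4 gives
$$\sum_ic(a_i)\ge\frac{k+2}kB\sum_i\frac1{K_i}>B,$$
a contradiction. So for some $i$, the $K_i$ copies of $i$ match the committee and cost less than $\frac{k+2}kB$.

Taking $k=1$ proves the first claim. Under the hypothesis of the second claim, every feasible committee that is close enough to optimal has $A>M_k(a_{\max})$. Hence it has $K_i\ge k+2$ for all $i$. ∎

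**Remark 1.** The size of the equal committee can be controlled too. If the given committee has $n$ members, apply the same argument to the costs $c(a_i)+B/n$. This gives a matching equal committee with at most $6n$ members and cost at most $6B$.

The same tools give a guarantee without extra money.

**Corollary 1.** For every $c$ and $B$,
$$OPT^\star(c,B)-\tfrac12\ \ge\ \tfrac23\Big(OPT(c,B)-\tfrac12\Big).$$

*Proof.* Let $A=2\,OPT^\star(c,B)-1$, which is positive and which we may assume to be less than 1. Define the $s_K$ for this target. In a feasible committee, every bias is at most $s_1=A$.

For each member $i$, let $J_i\ge3$ be the least odd $K$ with $s_K<a_i$. Since $J_i$ copies of $i$ beat the symmetric optimum, $c(a_i)>B/J_i$. Thus $\sum_i1/J_i<1$. By Lemma 2,
$$I(a_i)\le I(s_{J_i-2})\le \frac{2I(A)}{J_i-1}\le\frac{3I(A)}{J_i}.$$
Lemma 3 with $k=3$ now bounds the advantage by $M_3(A)\le\frac32A$. ∎

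### 4.3 Convex and concave-convex case: Two budgets are enough

We say that $c$ has *U-shaped average cost* if
$$\frac{c(t)}t\le\max\Big\{\frac{c(s)}s,\frac{c(a)}a\Big\}\qquad\text{whenever }0<s\le t\le a .\tag{1}$$

Every concave-convex function, and hence every convex function, has this property. To see it, let $m$ be the right-hand side of (1) and let $f(z)=c(z)-mz$. Then $f(0)=0$ and $f(s),f(a)\le0$. Concavity gives $f\le0$ from $s$ to the inflection point, if that point lies beyond $s$. Convexity gives $f\le0$ on the rest of $[s,a]$.

**Theorem 2.** If $c$ has U-shaped average cost, then for every budget $B$,
$$OPT^\star(c,2B)\ge OPT(c,B).$$

By Lemma 4, the only difficult committees consist of one leader and a group of weak helpers. Under a convex cost, three copies of the leader can save money by lowering their effort. This saving disappears as the leader's bias approaches 1.

A second effect compensates for this. Proportional voting power gives a strong leader too little weight, so a poorly informed group that overrules her does harm. We therefore bound how reliable the helpers can be when they overrule the leader.

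Let the helpers have biases $b_i<1$, and put $S=\sum_ib_iX_i$ and $V=\sum_iI(b_i)$. For a leader of bias $a>0$, let $\chi(z)$ equal $1$, $1/2$ or $0$ according to whether $z>a$, $z=a$ or $z<a$. Define
$$\pi_\pm=\mathbb E\chi(\pm S),\qquad\omega=\pi_++\pi_-,\qquad\eta=\frac{\pi_+-\pi_-}{\omega}\quad(\text{if }\omega>0).$$
The helpers decide the outcome with probability $\omega$, and their bias in that event is $\eta$. Hence the advantage of the whole committee is
$$A=(1-\omega)a+\omega\eta.\tag{2}$$

**Lemma 5.** Suppose that $\omega>0$, and let $y=\operatorname{artanh}\eta$.

1. $\omega\big(1-\sqrt{1-\eta^2}\big)\le1-e^{-V/2}$.
2. If $y\ge a$, then $y(y-a)\le\frac{65}{32}V+\frac{41}{64}V^2$.

The following lemma balances the two effects.

**Lemma 6.** Let a committee have advantage $A\in(0,1)$, and put $t=s_3$. Suppose that one member has bias $a\in[t,A)$ and all others have bias less than $t$. Then the replication numbers of the others satisfy
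$$\sum_i\frac1{K_i}\ge\frac12-\frac a{3t}.$$

*Proof Idea.* The full proof is in Appendix A.4. By (2), the helpers can improve on the leader only if $\eta\ge A$. This forces $y-a\ge\operatorname{artanh}A-A$, and Lemma 5 turns this into a lower bound on the helpers' information. Lemma 2 converts information into replication numbers. ∎

*Proof of Theorem 2.* Take a committee of cost at most $B$ and advantage $A$. If one member matches it alone, use two copies of her. Otherwise $A<1$ and all $K_i\ge3$.

Suppose, for a contradiction, that $Kc(s_K)>2B$ for every odd $K\ge3$. Then $c(a_i)>2B/K_i$ for all $i$, so $\sum_i1/K_i<1/2$. By Lemma 4 with $k=3$, some member has replication number 3. She is the only one, since $2/3>1/2$. Call her the leader and the others helpers. With $t=s_3$, her bias $a$ lies in $[t,A)$, the helpers have biases $b_i<t$, and $c(t)>2B/3$.

*Case 1: $c(a)/a<c(t)/t$.* By (1), $c(b_i)\ge b_ic(t)/t$ for every helper. Also $\sum_ib_i\ge a$, since otherwise the leader always decides and $A=a$. So the helpers together cost at least $c(t)$, and so does the leader. The total exceeds $4B/3$, a contradiction.

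*Case 2: $c(a)/a\ge c(t)/t$.* By Lemma 6, the committee costs more than
$$\frac at\cdot\frac{2B}3+2B\Big(\frac12-\frac a{3t}\Big)=B,$$
again a contradiction. ∎

### 4.4 Lower bounds: The factors cannot be improved

**Theorem 3.**

1. For every odd $k$ and every $\gamma<(k+2)/k$, there are $c$ and $B$ with $2\,OPT(c,B)-1>M_k(a_{\max}(c,B))$ and $OPT^\star(c,\gamma B)<OPT(c,B)$.
2. For every $\gamma<2$, there are a convex $c$ and a budget $B$ with $OPT^\star(c,\gamma B)<OPT(c,B)$. The same holds for a concave-convex $c$ that is strictly concave near 0.

*Proof Idea.* The full proof is in Appendix A.5. Both parts use the committee of Lemma 1. The cost is quadratic near zero and very steep beyond the leaders' bias. In between, it is almost constant for part 1 and linear for part 2. ∎

**Remark 2.** The proof of Theorem 1 remains valid if the unrestricted committee may use log-odds weights. Theorem 2 does not: against that benchmark, the price for convex costs is exactly 3 (Appendix A.6).

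## 5 Application to the Threshold$(k)$ mechanism

A reward scheme with budget $B$ makes nonnegative payments that depend on the voting shares and sum to at most $B$. The utility of a DRep is her payment minus her cost. Threshold$(k)$ pays a $1/k$ fraction of its budget to each DRep whose share is at least $1/k$.

**Corollary 2.** Consider any pure Nash equilibrium of any reward scheme with budget $B$. For some $k\ge2$, Threshold$(k)$ with budget $3B$ and at least $k$ candidates has a pure Nash equilibrium that is at least as likely to be correct. If $c$ has U-shaped average cost, a budget of $2B$ suffices. Neither factor can be lowered.

*Proof.* Zero effort guarantees nonnegative utility, so the given equilibrium costs at most $B$. Let $\gamma$ be 3 or 2, as appropriate. The proofs of Theorems 1 and 2 produce a matching equal committee with $k\ge2$ members and cost at most $\gamma B$.

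Raise their common bias to $s=a_{\max}(c,\gamma B/k)$. As in [3, Corollary 1], this profile is an equilibrium. A member has nonnegative utility, loses her reward by working less, and gains nothing by working more. An outsider is paid only if her bias is at least $\frac k{k-1}s$, which is infeasible or costs more than the reward.

For tightness, every pure equilibrium of a threshold mechanism is an equal committee within its budget [3, Theorem 3]. On the other hand, each committee used in Theorem 3 is an equilibrium of a scheme with budget $B$. That scheme reimburses the members' costs if exactly their shares are observed, and pays nothing otherwise. Any unilateral deviation changes the shares, because there are at least two members. ∎

The corollary concerns the best equilibrium, and the choice of $k$ uses knowledge of $c$.

## 6 Conclusions

With enough candidates, the freedom to assign different efforts is worth at most a small multiple of the budget. The multiple is exactly 2 for the convex and concave-convex costs considered in [3], and exactly 3 in general. A designer who can afford this factor only needs to choose a committee size for the threshold mechanism.

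Two questions remain open. We do not know the best constant in Corollary 1. We also do not know whether the bound $k/(k+2)$ in Lemma 4 can be refined to $\sum_i1/(K_i-2)\ge1$. This would imply that every committee is matched by an affordable equal committee enlarged by two members.

## A Appendix with Omitted Proofs

### A.1 Proof of Lemma 2

Deleting a uniformly random voter from $K+1$ equal voters preserves every strict majority and breaks ties fairly. Hence $M_{K+1}=M_K$.

The derivative $M_K'(s)$ equals $K$ times the probability that $K-1$ voters tie, which gives the integral formula. We have $\kappa_K\le K/2$ for $K\ge3$, because $\binom{2j}j4^{-j}\le1/2$ for $j\ge1$. Also, $\kappa_K$ is the mean absolute value of a sum of $K$ fair signs, so $\kappa_K\le\sqrt K$.

For part 2, put $\alpha=2/(K+1)$ and substitute $1-u^2=e^{-\alpha z}$ in the integral. This shows that $(K+1)I(s_K)/2$ is the $A$-quantile of the probability density proportional to
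$$e^{-z}(1-e^{-\alpha z})^{-1/2},\qquad z>0.$$
For $\alpha'<\alpha$, the ratio $(1-e^{-\alpha z})/(1-e^{-\alpha'z})$ decreases in $z$, because $u/(e^u-1)$ decreases in $u$. So the densities decrease in the likelihood ratio order as $K$ grows, and their quantiles are nonincreasing. ∎

### A.2 Proof of Lemma 3

Put $\ell_i=\operatorname{artanh}a_i$, $L=\sum_i\ell_iX_i$ and $V=\sum_iI(a_i)$. Let $\mathbb E_0$ denote expectation under fair independent signs. The true law of the votes has density $e^{L-V/2}$ with respect to the fair law.

A weighted majority errs on exactly one of any two opposite vote patterns, or on each with probability $1/2$. Therefore, for any weights,
$$1-\mathrm{Adv}\ge e^{-V/2}\,\mathbb E_0e^{-|L|},\tag{3}$$
with equality for an equal committee under simple majority.

Let $\lambda=\operatorname{artanh}s$, and let $T$ be a sum of $k$ fair signs. Since $V\le kI(s)$, it suffices to prove that $\mathbb E_0e^{-|L|}\ge\mathbb E_0e^{-\lambda|T|}$.

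We use the following published result. Define
$$h(\theta)=\frac2{\pi^2}\cdot\frac{(\pi-\theta)\sinh\lambda\cos\theta+\lambda\cosh\lambda\sin\theta}{\sinh^2\lambda+\sin^2\theta},\qquad\Phi(z)=\int_0^\pi h(\theta)\cos\frac{\theta z}\lambda\,d\theta .$$
Then $\Phi(z)\le e^{-|z|}$ for all real $z$, with equality at the odd multiples of $\lambda$. This is the minorant of [5], rescaled, with its Fourier transform as computed in [11].

Put $r_i=\ell_i/\lambda\le1$ and $\phi(\theta)=\prod_i\cos(r_i\theta)$. The function $I(\tanh\ell)/\ell^2=2\ln\cosh\ell/\ell^2$ decreases in $\ell$. Hence $r_i^2\le I(a_i)/I(s)$, and so $\sum_ir_i^2\le k$. For $\theta\in[0,\pi/2)$ we have four facts.

- $h(\pi-\theta)\ge0$, since $\tan\theta\ge\theta$ and $\lambda\ge\tanh\lambda$.
- $h(\theta)-h(\pi-\theta)=\frac2\pi\cdot\frac{\sinh\lambda\cos\theta}{\sinh^2\lambda+\sin^2\theta}\ge0$.
- $|\phi(\pi-\theta)|\le\phi(\theta)$, since $r_i\theta\le r_i(\pi-\theta)\le\pi-r_i\theta$.
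- $\phi(\theta)\ge\cos^k\theta$, since $-\ln\cos\theta/\theta^2$ is increasing and so $\cos(r_i\theta)\ge(\cos\theta)^{r_i^2}$.

Consequently,
$$\mathbb E_0e^{-|L|}\ge\mathbb E_0\Phi(L)=\int_0^\pi h\phi\ge\int_0^{\pi/2}\big(h(\theta)-h(\pi-\theta)\big)\cos^k\theta\,d\theta .$$
As $k$ is odd, the last integral equals $\int_0^\pi h(\theta)\cos^k\theta\,d\theta=\mathbb E_0\Phi(\lambda T)=\mathbb E_0e^{-\lambda|T|}$. ∎

### A.3 Proof of Lemma 5

**Part 1.** The Hellinger affinity between the laws of $X$ and $-X$ is $\prod_i\sqrt{1-b_i^2}=e^{-V/2}$. Map the votes to one of three symbols, with probabilities $\chi(S)$, $\chi(-S)$ and $1-\chi(S)-\chi(-S)$. The two laws become $(\pi_+,\pi_-,1-\omega)$ and $(\pi_-,\pi_+,1-\omega)$. Affinity cannot decrease under a randomized map, so
$$e^{-V/2}\le2\sqrt{\pi_+\pi_-}+1-\omega=1-\omega\big(1-\sqrt{1-\eta^2}\big).$$

**Part 2.** Put $\ell_i=\operatorname{artanh}b_i$, $L=\sum_i\ell_iX_i$, $v=\sum_ib_i^2$ and $\delta=\sum_i(\ell_i-b_i)$. Then $L\le S+\delta$.

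For $\theta\in[-1,1]$, let $\mathbb E_\theta$ refer to independent signs with means $m_i=\tanh(\theta\ell_i)$. Their law has density proportional to $e^{\theta L}$ with respect to the fair law. Write
$$\langle f\rangle_\theta=\frac{\mathbb E_\theta[f\chi(S)]}{\mathbb E_\theta\chi(S)},\qquad z_\theta=\langle S-a\rangle_\theta,\qquad \bar z=\frac12\int_{-1}^1z_\theta\,d\theta .$$
Then
$$y=\frac12\ln\frac{\pi_+}{\pi_-}=\frac12\ln\frac{\mathbb E_0[e^L\chi(S)]}{\mathbb E_0[e^{-L}\chi(S)]}=\frac12\int_{-1}^1\langle L\rangle_\theta\,d\theta\le a+\delta+\bar z.\tag{4}$$

To bound $\bar z$, let $f(z)=(z-a)_+$. Conditioning on the votes other than $X_i$ gives the identity
$$\mathbb E_\theta[(X_i-m_i)f(S)]=(1-m_i)\,\mathbb E_\theta\big[\mathbf 1_{X_i=1}\big(f(S)-f(S-2b_i)\big)\big].$$
The right-hand side is at most $2b_i(1-m_i)\,\mathbb E_\theta\chi(S)$.

Multiply by $b_i$ and sum over $i$, noting that $f(S)=(S-a)\chi(S)$. With $\mu=\sum_ib_im_i$ and $\nu=\sum_ib_i^2m_i$, we obtain
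$$z_\theta^2+(a-\mu)z_\theta\le\langle(S-\mu)(S-a)\rangle_\theta\le2v-2\nu,$$
where the first step is Jensen's inequality. Hence
$$2z_\theta\le\mu-a+\sqrt{(a-\mu)^2+8v-8\nu}.$$
Both $\mu$ and $\nu$ are odd in $\theta$, and $|\mu|\le v$. Averaging over $\theta$ and using concavity of the square root gives
$$2\bar z+a\le R:=\sqrt{a^2+8v+v^2}.$$

By (4), $y-a/2\le R/2+\delta$. For $y\ge a$, using $R\le\sqrt{1+8v}+v$, it follows that
$$y(y-a)\le\Big(\frac R2+\delta\Big)^2-\frac{a^2}4\le2v+\delta\sqrt{1+8v}+\Big(\frac v2+\delta\Big)^2.\tag{5}$$

Let $W=V-v$. The numbers $\delta$, $V$ and $W$ are the integrals of $s^2$, $2s$ and $2s^3$ against the measure $\sum_i\mathbf 1_{[0,b_i]}(s)\,ds/(1-s^2)$. By Cauchy–Schwarz, $\delta\le\frac12\sqrt{VW}$. The AM–GM inequality then gives
$$\delta\sqrt{1+8v}\le2W+\frac{V(1+8V)}{32},\qquad\frac v2+\delta\le\frac{V-W+\sqrt{VW}}2\le\frac58V.$$
Substituting into (5) yields
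$$y(y-a)\le2V+\frac V{32}+\frac{V^2}4+\frac{25}{64}V^2=\frac{65}{32}V+\frac{41}{64}V^2.\qquad∎$$

### A.4 Proof of Lemma 6

We have $A=M_3(t)=(3t-t^3)/2$. Put
$$\tau=t^2,\qquad u=A-a>0,\qquad D=3t-2a=t^3+2u\le t,$$
$$G=I(t)=(1+r)\tau,\qquad\text{where } r=\sum_{j\ge1}\frac{\tau^j}{j+1}.$$
Comparing coefficients shows that $G\le2r$. By (2), $\omega>0$ and $\eta\ge A$, so $y>a$.

Suppose that the lemma fails, that is, $\sum_i1/K_i<D/(6t)$. We derive incompatible bounds on $y(y-a)$.

**Upper bound.** Since $D/(6t)\le1/6$, every helper has $K_i\ge7$. By Lemma 2,
$$I(b_i)<I(s_{K_i-2})\le\frac{4G}{K_i-1}\le\frac{14G}{3K_i}.$$
Summing over the helpers gives
$$V\le\frac{7GD}{9t}=\frac79(1+r)\,tD,\qquad\text{and hence also}\qquad V\le\frac79G\le\frac{14}9r.\tag{6}$$
Part 2 of Lemma 5 now yields
$$y(y-a)\le\frac79(1+r)\,tD\Big(\frac{65}{32}+\frac{41}{64}\cdot\frac{14}9r\Big)\le tD\,(1+r)(1.58+0.776\,r).\tag{7}$$

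**Two power series.** The factorizations $1\pm A=(1\pm t)^2(2\mp t)/2$ give $1-A^2\le(1-\tau)^2$ and
$$\operatorname{artanh}A=2\operatorname{artanh}t-\operatorname{artanh}\frac t2=t\sum_{j\ge0}e_j\tau^j,\qquad e_j=\frac{2-2^{-2j-1}}{2j+1}.$$
Write $\operatorname{artanh}A=t\Lambda$ and $\operatorname{artanh}A-A=t^3N$. Then
$$\Lambda=\frac32+\sum_{j\ge1}e_j\tau^j,\qquad N=\frac98+\sum_{j\ge1}e_{j+1}\tau^j.$$
For $j\ge1$ we have $(j+1)e_j\ge1$, $(j+1)e_{j+1}\ge2e_2=\frac{63}{80}$ and $2e_{j+1}\le\frac54$. Therefore
$$\Lambda\ge\frac32+r,\qquad N\ge\frac98+\frac{63}{80}r,\qquad2N\le1+\frac5{4(1-\tau)}.\tag{8}$$

**Lower bound.** Since $\eta\ge A$, we have $1-\sqrt{1-\eta^2}\ge\tau$. By (6), $V\le\frac45G$. Part 1 of Lemma 5, together with $(1-\tau)^{3/5}\le1-\frac35\tau$, gives
$$\omega\tau\le1-(1-\tau)^{2/5}\le1-\frac{1-\tau}{1-3\tau/5}=\frac{2\tau}{5-3\tau}.$$
By (2), it follows that
$$\eta-A=\frac{1-\omega}\omega\,u\ge\frac32(1-\tau)u.$$
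Convexity of $\operatorname{artanh}$ then gives
$$y-\operatorname{artanh}A\ge\frac{\eta-A}{1-A^2}\ge\frac{3u}{2(1-\tau)}.$$
Using the last inequality in (8), we get
$$y-a\ge t^3N+u\Big(1+\frac3{2(1-\tau)}\Big)\ge N(t^3+2u)=ND.$$
Since $y\ge t\Lambda$, the first two inequalities in (8) yield
$$y(y-a)\ge tD\Big(\frac32+r\Big)\Big(\frac98+\frac{63}{80}r\Big).\tag{9}$$

The right-hand side of (9) minus that of (7) equals
$$tD\,\big(0.1075-0.04975\,r+0.0115\,r^2\big).$$
The quadratic has negative discriminant, so this difference is positive. This is a contradiction. ∎

### A.5 Proof of Theorem 3

In both parts we may assume that $\gamma\ge1$.

**Part 1.** Choose $\varepsilon\in(0,1)$ such that $B:=k(1+\varepsilon)+\varepsilon$ satisfies $\gamma B<k+2$. Choose $n$ with $(k+2)n/(n-1)^2\le\varepsilon$. Take the committee of Lemma 1, with biases $a$ and $b$ and advantage $A>M_k(a)$. Fix $a'>a$ with $M_k(a')<A$.

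Let $c(s)=(k+2)I(s)/I(a)$ until this value reaches 1, which happens before $s=a$. Continue $c$ as a differentiable, strictly increasing function with $c(a)=1+\varepsilon$ and $c(a')=k+2$.

As $I(s)/s^2$ is increasing, the helpers together cost at most $(k+2)n/(n-1)^2\le\varepsilon$. So the committee is feasible. Also $a_{\max}(c,B)<a'$, which gives $A>M_k(a_{\max}(c,B))$.

Now consider an equal committee of bias $s$ and cost less than $k+2$. Then $s<a'$.

- If $c(s)\ge1$, it has at most $k+1$ members, so its advantage is at most $M_k(a')$.
- If $c(s)<1$, its total information is less than $I(a)$. By Lemma 3, its advantage is at most $a\le M_k(a')$.

Since $M_k(a')<A$, this proves part 1.

**Part 2.** For $\rho>0$, let $H_\rho(s)=s^2/(2\rho)$ if $s\le\rho$, and $H_\rho(s)=s-\rho/2$ otherwise. We use the convex cost
$$c(s)=H_\rho(s)+C\,(s-a)_+^2,\tag{10}$$
where $C>0$. Checking the two ranges of $s$ shows that
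$$s\le c(s)+\sqrt{2\rho\,c(s)}.\tag{11}$$

Choose $\varepsilon>0$ with $\gamma/2+\sqrt{2\gamma\varepsilon}<1$, and $n$ with $n/(n-1)^2\le\varepsilon^2$. Take the committee of Lemma 1 with $k=1$, whose advantage is $A>a$. Set $\rho=\varepsilon a$ and $B=a$. Since $nb^2\le\rho^2$, the committee costs $a-\rho/2+nb^2/(2\rho)\le B$.

Consider an equal committee of size $K$, bias $s$ and cost at most $\gamma a$. By Lemma 2, we may take $K$ odd. If $K\ge3$, then Lemma 2 and (11) give
$$M_K(s)\le\kappa_Ks\le\frac{Kc(s)}2+\sqrt{2\rho Kc(s)}\le a\Big(\frac\gamma2+\sqrt{2\gamma\varepsilon}\Big)<a.$$
If $K=1$, its advantage is $s\le a+\sqrt{2a/C}$, which is less than $A$ for large $C$.

Finally, add $s(b-s)_+^2/(2b\rho)$ to $c$. The result is strictly increasing, strictly concave on $[0,b/3]$ and convex afterwards. Our committee costs the same as before, and no equal committee becomes cheaper. ∎

### A.6 Proof of Remark 2

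The upper bound holds because Lemma 4 allows any weights.

For the lower bound, fix $\gamma<3$ and $B=1$. Choose $\rho$ with $s_0:=\gamma/3+\sqrt{2\rho}<1$, and use the cost (10). By (11), an equal committee with $K\ge3$ members and cost at most $\gamma$ satisfies
$$s\le s_0,\qquad Ks^2\le(\sqrt3+\sqrt{6\rho})^2.$$
So its total information is bounded independently of $a$ and $C$. By Lemma 3, its advantage is at most some $A_0<1$ that is also independent of $a$ and $C$.

Take a leader of bias $a\in(A_0,1)$ and $n$ helpers of bias $2\operatorname{artanh}(a)/n$. The helpers cost $O(1/n)$ in total, so the committee is feasible for large $n$. Their log-odds sum to more than the leader's. Hence the log-odds rule overrules her with positive probability, and its advantage strictly exceeds $a$. For large $C$, no equal committee of one or two members and cost at most $\gamma$ matches it either. ∎
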